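# Sharp Lipschitz Thresholds for Wellposedness of the Quadratic Functional under Bounded Periodic Perturbations

Claude

*Autonomous unpublished manuscript*

We perturb the scalar functional $\frac12\int_0^1\dot u^2\,dt$ by potentials $p(t,u)$ which are bounded by one, periodic in $u$, have Lipschitz constant $M$ in $u$, and change the value of every two-point problem by at most $\delta$. As $\delta\to0$, we determine how fast $M$ may grow if strong convergence in $H^1$ is to hold for all such potentials. For convergence at every boundary datum the exact condition is $M\delta\to0$, and the optimal error of minimizers is of order $(M\delta)^{1/3}$. For convergence in measure with respect to the boundary data it is $M\delta^2\to0$ for minimizers, and $M\delta(\delta+\varepsilon)\to0$ for $\varepsilon$-minimizers. When $M\delta^2\to\infty$ we construct smooth potentials whose minimizers fail to converge strongly for every boundary datum.

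*Keywords:* calculus of variations, wellposedness, variational convergence, Hopf rigidity

*Mathematics Subject Classification:* 49K40, 49J45

## 1. Introduction

A minimum problem is wellposed by perturbations, in the sense of Zolezzi [16], when approximate solutions of nearby problems are forced to approach its solution. Ulam [15] asked about such stability under changes of the integrand, and answers for local minimizers were given by Bobylev [7] and Sychev [14]. Ioffe and Zaslavski [12] proved that wellposedness is generic in suitable spaces of integrands.

Bertirotti [3, Theorem 4.1] proved that Tikhonov wellposed one-dimensional integrals, under convexity and growth assumptions, are wellposed in the strong Sobolev topology under variationally convergent perturbations $p_n(t,u)$. Her theorem assumes that the Lipschitz constants of the $p_n$, integrated in $t$, are uniformly bounded (condition (4.3) of [3]). She also characterized wellposedness completely for linear perturbations of the quadratic functional.

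Here we determine how far the uniform Lipschitz bound can be relaxed for nonlinear perturbations of that functional. The unknown is scalar, and the potentials $p_n$ are bounded by one and periodic in $u$. Let $M_n$ bound the integrated Lipschitz constant of $p_n$. Let $\delta_n\to0$ bound the change which $p_n$ causes in the value of the two-point problem, uniformly over all subintervals and boundary data. This is a quantitative strengthening of variational convergence. We find two thresholds.

The first concerns all boundary data. Wellposedness is guaranteed exactly when $M_n\delta_n\to0$. In particular the theorem of [3] fails if its Lipschitz bound is allowed to diverge, however slowly, and nothing is assumed about the rate of convergence.

The second is our main result. For most boundary data the minimizers tolerate much rougher potentials: their strong convergence, in measure with respect to the data, is guaranteed exactly when $M_n\delta_n^2\to0$. If $M_n\delta_n^2\to\infty$, one sequence of smooth potentials makes the minimizers oscillate for all data simultaneously.

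The exponent 2 has a simple heuristic explanation. A minimizer can be made to oscillate inside a tube of width $1/M$. Serving all boundary data takes about $1/\delta$ tubes, and crossing them costs $1/(M\delta)$, which must not exceed $\delta$. The main work is to show that no other arrangement does better.

The positive result is a stability statement of the type of Hopf's rigidity theorem [11]. Rigidity for Newton equations is due to Bialy and Polterovich [6], and Bialy [5] bounded the measure of the set of minimal orbits for billiards and conformally flat tori. Luo, Tran and Yu [13] recovered information on a periodic potential from its effective Hamiltonian. Braides, Dal Maso and Le Bris [8] studied perturbations of a potential which leave the homogenized limit unchanged. These works do not address strong convergence of minimizers, and we know of no earlier result giving either threshold.

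Several of our tools are borrowed. The mean of the potential is detected at high velocities, as in [13], and the order properties come from the crossing argument of Aubry [2]. We count pairs of curves as in Córdoba's proof of the Kakeya maximal estimate [10], and we use a truncation in the spirit of Acerbi and Fusco [1]. A count similar to our $1/\delta$ occurs for planar Steiner spanners [4].

Section 2 contains the definitions and some elementary estimates. Section 3 deals with all boundary data and section 4 with most boundary data. In section 5 we construct the examples and deduce the two thresholds (Corollary 5.4).

## 2. Definitions and preliminaries

Let $p:[0,1]\times\mathbf R\to[-1,1]$ be measurable in $t$ and 1-periodic in $x$, with
$$|p(t,x)-p(t,y)|\le k(t)|x-y|,\qquad \int_0^1k(t)\,dt\le M. \tag{2.1}$$
For an interval $J\subset[0,1]$ and $u\in H^1(J)$ put
$$I_J(u)=\int_J\Big[\tfrac12\dot u^2+p(t,u)\Big]dt,\qquad I=I_{[0,1]}.$$
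Let $A_p(s,x;t,y)$ be the minimum of $I_{[s,t]}$ under the conditions $u(s)=x$, $u(t)=y$. It is attained, by the direct method, and $A_0=(y-x)^2/(2(t-s))$.

**Definition 2.1.** For $M\ge1$ and $0<\delta\le1$, the class $P(M,\delta)$ consists of the potentials as above such that
$$|A_p(s,x;t,y)-A_0(s,x;t,y)|\le\delta\quad\text{for all } 0\le s<t\le1,\ x,y\in\mathbf R.$$

A *datum* $z=(x,v)\in\mathbf R^2$ stands for the boundary conditions $u(0)=x$, $u(1)=x+v$. The unperturbed minimizer is $x+vt$. For $0\le\varepsilon\le1$, an *$\varepsilon$-minimizer* is a curve with these boundary values and $I(u)\le A_p(0,x;1,x+v)+\varepsilon$. We write
$$\omega(p,\varepsilon,z)=\sup\{\|\dot u-v\|_2 : u\text{ is an $\varepsilon$-minimizer with datum }z\},\qquad \sigma=\delta+\varepsilon .$$

**Definition 2.2.** The problem with datum $z$ is *wellposed along* $(p_n)$ if $\omega(p_n,\varepsilon_n,z)\to0$ whenever $\varepsilon_n\to0$, that is, if every asymptotically minimizing sequence converges strongly in $H^1$ to $x+vt$.

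**Remark 2.3.** If $p_n\in P(M_n,\delta_n)$ and $\delta_n\to0$, then for each datum the functionals converge variationally to $\frac12\int\dot u^2$, in the sense of [3], for the weak topology. Indeed the minimum values converge, and the lower limit inequality follows by applying Definition 2.1 on the intervals of a fixed partition and then refining it. After subtracting $x+vt$ from $u$, all the hypotheses of [3, Theorem 4.1] hold, except possibly the boundedness of $M_n$.

**Lemma 2.4.** *Let $p\in P(M,\delta)$ and let $u$ be an $\varepsilon$-minimizer with datum $(x,v)$. Let $u_\Pi$ be its piecewise affine interpolant on a partition $\Pi$ of $[0,1]$ into $n$ intervals $J$, and put $k_J=\int_Jk$. Then:*

(a) $\|\dot u_\Pi-v\|_2^2\le2\varepsilon+2(n+1)\delta$;

(b) $\|\dot u-\dot u_\Pi\|_2^2\le4\varepsilon+4\sum_J|J|\min\{1,k_J^2\}$;

(c) $|u(t)-x-vt|\le2\sqrt\sigma$ *for all $t$, and* $\|\dot u-v\|_2^2\le4+2\varepsilon$;

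(d) $\|\dot u-v\|_2^2\le8\|\dot u-v\|_1^{2/3}+2\varepsilon$.

**Proof.** Definition 2.1 gives $\frac12\|\dot u_\Pi\|_2^2-n\delta\le I(u)\le\frac12v^2+\delta+\varepsilon$, which is (a).

Let $\varepsilon_J$ be the excess of $I_J(u)$ over the minimum with the same end points. Then $\sum_J\varepsilon_J\le\varepsilon$. Put $E_J=\int_J(\dot u-\dot u_\Pi)^2$, so that $|u-u_\Pi|\le\sqrt{|J|E_J}$ on $J$. Comparing $u$ with $u_\Pi$ we get
$$\tfrac12E_J\le\varepsilon_J+\min\big\{2|J|,\ k_J\sqrt{|J|E_J}\big\}.$$
Since $k_J\sqrt{|J|E_J}\le\frac14E_J+k_J^2|J|$, (b) follows.

The first part of (c) is (a) for the partition with the single interior node $t$. The second follows by comparison with $x+vt$.

In (d) we may suppose, by (c), that $L=\|\dot u-v\|_1^{1/3}\in(0,1)$. Consider the maximal dyadic intervals on which the mean of $|\dot u-v|$ exceeds $L$. Their total length is at most $L^2$, the mean on each is at most $2L$, and $|\dot u-v|\le L$ a.e. outside them. Replace $u$ by its chord on each of these intervals. Comparison with the new curve gives $\frac12\|\dot u-v\|_2^2\le2L^2+2L^2+\varepsilon$. □

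## 3. Wellposedness for all boundary data

**Theorem 3.1.** *If $p\in P(M,\delta)$, then for every datum $z$*
$$\omega(p,\varepsilon,z)^2\le6\varepsilon+10\,(M\delta)^{2/3}.$$

**Proof.** Let $n=\lceil(M^2/\delta)^{1/3}\rceil$ and choose a partition into $n$ intervals with $k_J\le M/n$. The functions $\dot u-\dot u_\Pi$ and $\dot u_\Pi-v$ are orthogonal in $L^2$. Hence Lemma 2.4(a),(b) gives
$$\|\dot u-v\|_2^2\le6\varepsilon+4M^2n^{-2}+2(n+1)\delta,$$
and $n+1\le3(M^2/\delta)^{1/3}$. □

## 4. Wellposedness for most boundary data

Divide the plane of the data into the half-open squares of the lattice $\sqrt\sigma\,\mathbf Z^2$. Let $\omega^*(z)$ be the supremum of $\omega(p,\varepsilon,\cdot)$ on the square containing $z$.

**Theorem 4.1.** *For every $R\ge1$ there is a constant $C_R$ such that, for all $p\in P(M,\delta)$ and $0\le\varepsilon\le1$,*
$$\int_{[-R,R]^2}\omega^*(z)\,dz\le C_R\,(\sigma+M\delta\sigma)^{1/36}.$$

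Since $\omega^*\le\sqrt6$, we may assume that $\sigma+M\delta\sigma$ is small. We may also assume that $p$ is smooth. Indeed, extend $p$ by zero in $t$ and mollify it in both variables. This preserves periodicity, the bound $|p|\le1$ and (2.1), and gives a smooth $\tilde p$ with $\int_0^1\sup_x|p-\tilde p|\,dt\le\delta$. Then $\tilde p\in P(M,2\delta)$, and $\varepsilon$-minimizers for $p$ are $(4\varepsilon+2\delta)$-minimizers for $\tilde p$. Thus $\sigma$ is replaced by $4\sigma$, and the new squares are unions of the old ones.

In the rest of this section $p\in P(M,\delta)$ is smooth.

### 4.1. Value functions

For $w\in\mathbf R$ define
$$S_w(t,x)=\min\{w\gamma(0)+I_{[0,t]}(\gamma):\gamma(t)=x\},\qquad \phi_w=S_w-wx+\tfrac12w^2t .$$
The function $\phi_w$ is periodic in $x$, vanishes at $t=0$, and satisfies $|\phi_w|\le\delta$ by Definition 2.1. It is classical (see [9, Chapter 6]) that $S_w$ is locally Lipschitz and that
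$$\partial_tS_w+\tfrac12(\partial_xS_w)^2=p\quad\text{a.e.} \tag{4.1}$$

The *defect* of a curve $u$,
$$\mu_w(u,[s,t])=S_w(s,u(s))+I_{[s,t]}(u)-S_w(t,u(t)),$$
is nonnegative and additive over adjacent intervals. If $u$ is an $\varepsilon$-minimizer with datum $(x,v)$, then $I(u)\le\frac12v^2+\sigma$ and $\phi_v\ge-\delta$. Therefore
$$\mu_v(u,[0,1])\le2\sigma. \tag{4.2}$$

**Lemma 4.2.** *Let $w<w'$ and $\Gamma=S_{w'}-S_w$. Then:*

(a) $\int_0^1\!\int_0^1(\partial_x\phi_w)^2\,dx\,dt\le4\delta$;

(b) *$\Gamma(t,\cdot)$ is nondecreasing;*

(c) *for every $v\le w$, every curve $u$ and all $s<t$,*
$$\Gamma(t,u(t))-\Gamma(s,u(s))\le\mu_v(u,[s,t]).$$

**Proof.** (a) Let $\bar p$ be the mean of $p$ on $[0,1]^2$. Write a minimizer with datum $(0,v)$ as $vt+\xi_v(t)$. Then $\int_0^1p(t,vt+\xi_v)\,dt\le\delta$. By Lemma 2.4(c), $\xi_v$ converges uniformly along some sequence $v\to\infty$. Along this sequence the integral tends to $\bar p$, by periodicity and the Riemann–Lebesgue lemma. So $\bar p\le\delta$.

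By (4.1), $\partial_t\phi_w+w\,\partial_x\phi_w+\frac12(\partial_x\phi_w)^2=p$. Integration over $[0,1]^2$ yields
$$\tfrac12\int_0^1\!\!\int_0^1(\partial_x\phi_w)^2\,dx\,dt=\bar p-\int_0^1\phi_w(1,x)\,dx\le2\delta .$$

(b) Let $x<x'$, and let $\gamma,\gamma'$ be optimal for $S_w(t,x)$ and $S_{w'}(t,x')$. Use $\min\{\gamma,\gamma'\}$ as a competitor for $S_{w'}(t,x)$ and $\max\{\gamma,\gamma'\}$ as one for $S_w(t,x')$. The sum of the two actions is unchanged, and the sum of the initial terms does not increase because $w<w'$. Hence
$$S_{w'}(t,x)+S_w(t,x')\le S_w(t,x)+S_{w'}(t,x').$$

(c) The left side equals $\mu_w-\mu_{w'}$, all defects being those of $u$ on $[s,t]$. Let $\gamma$ be optimal for $S_w(t,u(t))$. It has zero defect for $w$ and nonnegative defect for any $w''$, so
$$(S_{w''}-S_w)(t,u(t))\le(S_{w''}-S_w)(s,\gamma(s)).$$
If $\gamma(s)\le u(s)$, take $w''=w'$; by (b) we get $\mu_w-\mu_{w'}\le0$. If $\gamma(s)>u(s)$, take $w''=v$; since $S_v-S_w$ is nonincreasing in $x$, we get $\mu_w\le\mu_v$. In both cases (c) follows. □

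### 4.2. Deviations from a line

Let $a>0$, $1/\tau\in\mathbf N$ and $a\tau\le1$. Divide $[0,1]$ into *grid intervals* $J=[s,s+\tau]$. Divide $\mathbf R/\mathbf Z$ into equal disjoint arcs, of length between $a\tau/2$ and $a\tau$. A *site* is a pair $(s,B)$ formed by the left end of a grid interval and one of these arcs.

We say that $u$ *$a$-deviates from the slope $v$ on $J$* if
$$|u(t)-u(s)-v(t-s)|>5a\tau\quad\text{for some }t\in J.$$
The next lemma shows that a deviation with small defect can start only at a few sites, which do not depend on the curve.

**Lemma 4.3.** *For every interval $V$ of length $a$ there is a set $\mathcal S_V$ of at most $512\,\delta a^{-3}\tau^{-2}$ sites with the following property. If $v\in V$, if $u$ $a$-deviates from the slope $v$ on a grid interval $J=[s,s+\tau]$, and if $\mu_v(u,J)\le a^2\tau/2$, then $u(s)\in B$ modulo 1 for some $(s,B)\in\mathcal S_V$.*

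**Proof.** By the reflection $x\mapsto-x$ it suffices to treat upward deviations, using at most $256\,\delta a^{-3}\tau^{-2}$ sites. Let $V=[w-a,w]$. For some $t\in J$ we have
$$u(t)\ge u(s)+w(t-s)+4a\tau. \tag{4.3}$$
Put $\Gamma=S_{w+a}-S_w$, $\alpha=\partial_x\phi_{w+a}$, $\beta=\partial_x\phi_w$ and $e=\alpha^2+\beta^2$. By (4.1), for each constant $c$,
$$\partial_t\Gamma+c\,\partial_x\Gamma=\tfrac12(w+\beta-c)^2-\tfrac12(w+a+\alpha-c)^2\quad\text{a.e.}$$
For $c=w+2a$ this is at least $a^2-4e$, by Young's inequality. For $c=w$ it is at most $e/2$.

For $y\in\mathbf R$ consider the lines
$$\ell_1(t')=y+(w+2a)(t'-s),\qquad \ell_2(t')=y+2a\tau+w(t'-s),$$
which meet at time $s+\tau$. Let $F_s(y)=\int_J[e(t',\ell_1(t'))+e(t',\ell_2(t'))]\,dt'$. Integrate along $\ell_1$ from $s$ to $s+\tau$, and then back along $\ell_2$ to time $t$. For a.e. $y$ we obtain
$$\Gamma(t,\ell_2(t))-\Gamma(s,y)\ge a^2\tau-4F_s(y).$$
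If $u(s)\le y\le u(s)+2a\tau$, then $\ell_2(t)\le u(t)$ by (4.3). So Lemma 4.2(b),(c) gives
$$\Gamma(t,\ell_2(t))-\Gamma(s,y)\le\Gamma(t,u(t))-\Gamma(s,u(s))\le a^2\tau/2 .$$
Thus $F_s\ge a^2\tau/8$ a.e. on the arc following the one which contains $u(s)$.

Take all sites $(s,B)$ such that $F_s\ge a^2\tau/8$ a.e. on the arc following $B$. Each of them contributes at least $a^3\tau^2/16$ to
$$\sum_s\int_0^1F_s(y)\,dy=2\int_0^1\!\!\int_0^1e\,dx\,dt\le16\,\delta,$$
where we used Lemma 4.2(a). This gives the required bound. □

### 4.3. Proof of Theorem 4.1

The constants $C$ in this proof depend only on $R$. Put
$$\lambda=\sigma+M\delta\sigma,\qquad r=\sqrt\sigma,\qquad K=\lambda^{-1/12},\qquad \tau_j=32^{-j}.$$
Choose $m$ so that $\tau=\tau_m$ satisfies $\frac1{32}\delta\sigma\lambda^{-5/6}<\tau\le\delta\sigma\lambda^{-5/6}$. Then
$$Kr\le1,\qquad \tau\le r^2,\qquad M\tau\le\lambda^{1/6},\qquad \delta\sigma/\tau\le32\,\lambda^{5/6}. \tag{4.4}$$

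In each square meeting $[-R,R]^2$ choose arbitrarily a datum $(x_u,v_u)$ and a corresponding $\varepsilon$-minimizer $u$. This gives a family $\mathcal U$ of at most $Cr^{-2}$ curves. It suffices to prove
$$r^2\sum_{u\in\mathcal U}\|\dot u-v_u\|_2\le C\lambda^{1/36}. \tag{4.5}$$

For any time $s$, interval $V$ of length $d$ and arc $B$ of length $b$,
$$\#\{u\in\mathcal U: v_u\in V,\ u(s)\in B\}\le C\Big(1+\frac{\min\{d,1\}}r\Big)\Big(1+\frac br\Big). \tag{4.6}$$
Indeed, the first factor counts the rows of squares. Within one row, Lemma 2.4(c) confines $x_u$ modulo 1 to an arc of length $b+5r$.

Let $D_u(a,\tau')$ be the union of the grid intervals of length $\tau'$ on which $u$ $a$-deviates from the slope $v_u$. By (4.2), the grid intervals with defect $\mu_{v_u}(u,J)>a^2\tau'/2$ have total length at most $4\sigma/a^2$.

(Step 1) We show that most curves obey a Hölder estimate at most times. Let $a_j=4^jKr$ for $0\le j\le m$, so that $a_j\tau_j=Kr\tau_j^{3/5}\le Kr$. Cover the slopes $v_u$ by $C(1+1/a_j)$ intervals of length $a_j$, and apply Lemma 4.3 to each of them. By (4.6), each site is used by at most $CK\min\{a_j,1\}/r$ curves with slope in the given interval. Hence, using $\delta\le r^2$,
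$$r^2\sum_u|D_u(a_j,\tau_j)|\le\frac{C\sigma}{a_j^2}+\frac{CK\delta r}{a_j^3\tau_j}\le CK^{-2}2^{-j}.$$

Call $s\in\tau\mathbf Z\cap[0,1)$ *regular for $u$* if $[s,s+\tau]$ is contained in none of the sets $D_u(a_j,\tau_j)$, $0\le j\le m$. Summing over $j$ we get
$$r^2\sum_u\tau\,\#\{s\text{ not regular for }u\}\le CK^{-2}. \tag{4.7}$$

Let $s<s'$ be regular for $u$, and choose $j\le m$ with $\tau_j/32<s'-s\le\tau_j$. The two points lie in equal or adjacent grid intervals of length $\tau_j$ on which $u$ does not $a_j$-deviate. Therefore
$$|u(s')-u(s)-v_u(s'-s)|\le15\,a_j\tau_j\le120\,Kr\,(s'-s)^{3/5}. \tag{4.8}$$

(Step 2) We show that the curves overlap little at regular times. A *meeting* is a triple $(u,u',s)$, with $u=u'$ allowed, such that $s$ is regular for both curves and $u(s)-u'(s)$ is within $\tau$ of an integer. We claim that
$$\tau\cdot\#\{\text{meetings}\}\le CK^2r^{-2}. \tag{4.9}$$

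Fix $u$ and let $d\ge r$. If $u'$ meets $u$ and $|v_u-v_{u'}|\le d$, then by Lemma 2.4(c) the points $u'(0)$ and $u(0)$ are within $d+5r$ of each other modulo 1. By (4.6) there are at most $C(d/r)^2$ such curves. In particular, those with $|v_u-v_{u'}|\le Kr$ contribute at most $CK^2$ to the left side of (4.9).

Now suppose that $d/2<|v_u-v_{u'}|\le d$, where $d=2^iKr\le C$ and $i\ge1$. Since $u-u'$ is bounded by $C$, at most $C$ integers occur in the meetings of this pair. If two meetings at $s$ and $s'$ involve the same integer, (4.8) gives
$$\tfrac12d\,|s-s'|\le2\tau+240\,Kr\,|s-s'|^{3/5}.$$
Hence $|s-s'|\le C(\tau/d+2^{-5i/2})$. As $\tau\le C\tau/d$, the same bound holds for $\tau$ times the number of meetings of the pair. The total contribution of the fixed curve $u$ is thus at most
$$CK^2+C\sum_{i\ge1,\ d=2^iKr\le C}\frac{d^2}{r^2}\Big(\frac\tau d+2^{-5i/2}\Big)\le CK^2+\frac{C\tau}{r^2}\le CK^2 .$$
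Summation over $u$ proves (4.9).

(Step 3) We apply Lemma 4.3 once more, with $a=1/K$ and the grid of length $\tau$. Cover the slopes by $C/a$ disjoint intervals $V$ of length $a$. The sets $\mathcal S_V$ have altogether at most $C\delta a^{-4}\tau^{-2}$ elements.

For $(s,B)\in\mathcal S_V$, let $\nu(V,s,B)$ be the number of curves such that $v_u\in V$, $u(s)\in B$ and $s$ is regular for $u$. Any two of these curves meet at $s$, so $\sum\nu^2$ is at most the number of meetings. By the Cauchy–Schwarz inequality and (4.9),
$$r^2\tau\sum\nu\le r^2\big(C\delta a^{-4}\tau^{-1}\big)^{1/2}\big(CK^2r^{-2}\big)^{1/2}\le CK^3\sqrt{\delta\sigma/\tau}.$$
A grid interval contained in $D_u(a,\tau)$ has large defect, or starts at a point not regular for $u$, or is counted by some $\nu$. So (4.7) and (4.4) give
$$r^2\sum_u|D_u(a,\tau)|\le C\big(\sigma K^2+K^{-2}+K^3\sqrt{\delta\sigma/\tau}\big)\le C\lambda^{1/6}. \tag{4.10}$$

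(Step 4) Let $u_\Pi$ interpolate $u$ on the grid of length $\tau$. Lemma 2.4(b) and the inequality $\min\{1,k_J^2\}\le k_J$ give
$$\|\dot u-\dot u_\Pi\|_2^2\le4\varepsilon+4M\tau\le8\lambda^{1/6}.$$
Outside $D_u(a,\tau)$ we have $|\dot u_\Pi-v_u|\le5a$, while $\|\dot u_\Pi-v_u\|_2\le\|\dot u-v_u\|_2\le\sqrt6$. Thus
$$\|\dot u-v_u\|_1\le C\lambda^{1/12}+\sqrt6\,|D_u(a,\tau)|^{1/2}.$$
By (4.10) and Hölder's inequality, $r^2\sum_u\|\dot u-v_u\|_1\le C\lambda^{1/12}$. Lemma 2.4(d) and Hölder's inequality now give (4.5). □

## 5. Examples

In this section $c$ and $C$ are positive absolute constants. The examples are made of copies of one potential. It carries an oscillating curve at no cost, but offers no shortcut to a curve of any slope. Put $Q=(0,1)\times(-1,1)$.

**Lemma 5.1.** *There are $W,\zeta\in C_c^\infty(Q)$, with $\zeta\ge0$ and $|W|+\zeta\le1$, and a nonzero $\gamma\in C_c^\infty(0,1)$, with $|\gamma|<1$, such that*
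$$\int_0^1\big[\tfrac12\dot\gamma^2+W(t,\gamma)\big]dt=0,\qquad c_0:=\int_0^1\zeta(t,\gamma)\,dt>0. \tag{5.1}$$
*Moreover, for every $v\in\mathbf R$ there is $\psi_v\in C_c^\infty(Q)$, with $|\psi_v|\le C$, such that for all $\xi\in\mathbf R$ and $\eta\in[0,1]$*
$$\partial_t\psi_v+\xi\,\partial_x\psi_v\le W-\eta\zeta+\tfrac{1+\eta}2(\xi-v)^2. \tag{5.2}$$

**Proof.** Write $H_v=\partial_t\psi_v+v\,\partial_x\psi_v+\frac12(\partial_x\psi_v)^2$. By Young's inequality, the cases $\eta=0$ and $\eta=1$ of (5.2) follow from
$$H_v\le W,\qquad \zeta\le W-H_v+\tfrac14(\partial_x\psi_v)^2. \tag{5.3}$$
The other cases are convex combinations of these two. We work in $(0,1)\times(-5,5)$ and rescale at the end.

Take a nonzero $\gamma\in C_c^\infty(\frac13,\frac23)$ with $|\gamma|\le1$, and $\chi\in C_c^\infty(-3,3)$ equal to 1 on $[-2,2]$. Let $E=[\frac18,\frac78]\times\{2\le|x|\le4\}$. Let $W_1\ge0$ be smooth, compactly supported in $(0,1)\times(-5,5)$, equal to 1 on $E$ and to 0 for $|x|\le1$. With $\Lambda>0$ to be chosen, set
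$$W_0=\ddot\gamma(t)\,(x-\gamma(t))-\tfrac12\dot\gamma(t)^2,\qquad W=\chi W_0+\Lambda W_1 .$$
Choose $\zeta$ smooth and supported in $(\frac13,\frac23)\times(-2,2)$, with $0\le\zeta\le\min\{1,\dot\gamma^2/4\}$, and positive somewhere on the graph of $\gamma$. Then (5.1) holds.

Take $\theta\in C_c^\infty(\frac16,\frac56)$, the square of a smooth function, with $0\le\theta\le1$ and $\theta=1$ on $[\frac14,\frac34]$. Then $\theta'^2\le C\theta$. Take $g\in C_c^\infty(-4,4)$ with $g'=-2-\sup|\chi W_0|$ on $[-2,2]$. For $|v|\ge v_0\ge96$ put
$$\psi_v=v^{-1}\,\theta(t-x/v)\,g(x).$$
Then $\partial_t\psi_v+v\,\partial_x\psi_v=\theta g'$, and $\frac12(\partial_x\psi_v)^2\le Cv^{-2}\theta\le\theta$ once $v_0$ is fixed large enough. So for $|x|\le2$ we have $H_v\le W_0-1$ when $t\in[\frac13,\frac23]$, and $H_v\le0=W_0$ at the other times. This gives (5.3) for $|x|\le2$.

For $|v|<v_0$ put
$$\psi_v=\chi(x)\big[\dot\gamma(t)(x-\gamma(t))-v\gamma(t)\big].$$
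For $|x|\le2$ we have $H_v=W_0$ and $\partial_x\psi_v=\dot\gamma$, so (5.3) holds there too.

On $E$ the functions $H_v$ are bounded uniformly in $v$, and $\zeta=0$. Hence (5.3) holds on $E$ if $\Lambda$ is large. At the remaining points $H_v=\zeta=0\le W$.

Finally, for a small $b>0$, replace $\gamma$, $W$, $\zeta$, $\psi_v$ by $b\gamma$, $b^2W(t,x/b)$, $b^2\zeta(t,x/b)$, $b^2\psi_{v/b}(t,x/b)$. This preserves (5.1) and (5.3) and gives the required normalization. □

### 5.1. Families of tubes

Fix $a\in(0,1]$, $\eta\in[0,1]$, and $r,\tau$ with $1/r\in\mathbf N$, $1/\tau\in4\mathbf N$ and $h:=a\tau<r/4$. Let $\mathcal V\subset r\mathbf Z$ be a set of $N$ slopes.

Around each line $\ell(t)=ir+wt$, with $i\in\mathbf Z$ and $w\in\mathcal V$, consider the *tube* $|x-\ell(t)|\le h$. Cut it into *cells* over the grid intervals $[s,s+\tau]$, and *keep* the cells which meet no other tube. On a kept cell put
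$$p(t,x)=a^2(W-\eta\zeta)\Big(\frac{t-s}\tau,\frac{x-\ell(t)}h\Big),$$
and put $p=0$ elsewhere. Then $p$ is smooth and 1-periodic in $x$, with $|p|\le a^2$ and $|\partial_xp|\le Ca/\tau$. We need three properties.

*Lower bound.* Given $v$, let $\Psi$ equal $a^2\tau\,\psi_{(v-w)/a}$, in the same coordinates, on each kept cell of slope $w$, and let $\Psi=0$ elsewhere. By (5.2), along any curve,
$$\frac d{dt}\Psi(t,u)\le p(t,u)+\tfrac{1+\eta}2(\dot u-v)^2 .$$
If $u$ has mean slope $v$ on $J$, integration gives
$$I_J(u)\ge\tfrac12v^2|J|-\frac\eta2\int_J(\dot u-v)^2dt-Ca^2\tau. \tag{5.4}$$

*Change of the values.* Put $\Delta=a^2\tau(1+aN/r)$. We claim that
$$-Ca^2\tau-\eta a^2\le A_p-A_0\le C\Delta. \tag{5.5}$$
The first inequality follows from (5.4) for the potential with $\eta=0$, which exceeds $p$ by at most $\eta a^2$.

For the second, consider the segment joining the two end points, and let $v$ be its slope. If $d=|v-w|\ge r/2$, the segment meets at most $d/r+2$ tubes of slope $w$, each for a time at most $2h/d$. It therefore spends a time at most $10Nh/r$ in all tubes with $|v-w|\ge r/2$.

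At most one slope $w\in\mathcal V$ remains, and the segment meets at most one tube of that slope. If it stays in this tube for a time at most $2\tau$, the segment itself proves the claim. Otherwise replace that part of it by a path which goes to the edge of the tube in time $\tau$, follows the edge, and returns in time $\tau$. The two ramps add at most $Ca^2\tau$ to the action. Along the edge $p$ vanishes except in tubes of other slopes, where the path spends a time at most $10Nh/r$. This proves (5.5).

*Oscillating curves.* For a line $\ell$ of slope $w$, let $\gamma_\ell(t)=\ell(t)+h\gamma((t-s)/\tau)$ in its kept cells and $\gamma_\ell=\ell$ in its other cells. Note that $p=0$ on the latter. Let $J$ be an interval with end points on the grid, and let $T$ be the total duration of the kept cells of $\ell$ over $J$. By (5.1),
$$I_J(\gamma_\ell)=\tfrac12w^2|J|-c_0\eta a^2T,\qquad \int_J(\dot\gamma_\ell-w)^2dt=a^2T\|\dot\gamma\|_2^2. \tag{5.6}$$

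### 5.2. Optimality of the thresholds

**Theorem 5.2.** *There are absolute constants $c,\delta_0>0$ with the following property. For all $M\ge1$ and $\delta\le\delta_0$ there is a smooth $p\in P(M,\delta)$ such that every minimizer with datum $(0,0)$ satisfies*
$$\|\dot u\|_2\ge c\min\{1,(M\delta)^{1/3}\}.$$

**Proof.** Decreasing $M$, we may assume $M\delta\le1$. Take $r=1$ and $\mathcal V=\{0\}$, so that all cells are kept and $\Delta\le2a^2\tau$. Let $a=\kappa(M\delta)^{1/3}$, with a small constant $\kappa$. Let $\tau$ lie between $\frac12(\delta/M^2)^{1/3}$ and $(\delta/M^2)^{1/3}$. Comparing a minimizer $u$ with $\gamma_\ell$ for $\ell=0$, we get from (5.4) and (5.6)
$$\tfrac\eta2\|\dot u\|_2^2\ge c_0\eta a^2-C_1a^2\tau,$$
with $C_1$ absolute. Take $\eta=2C_1\tau/c_0$, which is at most 1 for small $\delta_0$. Then $\|\dot u\|_2^2\ge c_0a^2$. Moreover $|A_p-A_0|\le C\kappa^2\delta$ by (5.5), and $|\partial_xp|\le C\kappa M$. So $p\in P(M,\delta)$ if $\kappa$ is small. □

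**Theorem 5.3.** *There are absolute constants $c,C_*>0$ with the following property. Let $R\ge1$ and $a\in(0,1]$, let $\sigma=\delta+\varepsilon$ be small enough in terms of $R$ and $a$, and suppose that*
$$M\delta\sigma\ge C_*Ra^4 .$$
*Then there is a smooth $p\in P(M,\delta)$ such that $\omega(p,\varepsilon,(x,v))\ge ca$ for all $x\in\mathbf R$ and $|v|\le R$. If $\varepsilon\le\delta$, then every minimizer with such a datum satisfies $\|\dot u-v\|_2\ge ca$.*

**Proof.** (Step 1) Let $\kappa\le1$ be a small absolute constant, fixed below. Choose $r$ and $\tau$ with
$$\tfrac14\kappa\sigma\le r^2\le\kappa\sigma,\qquad \frac{\kappa^2\delta\sigma}{2Ra^3}\le\tau\le\frac{\kappa^2\delta\sigma}{Ra^3}.$$
Take $\mathcal V=r\mathbf Z\cap[-R,R]$, so that $N\le3R/r$. For small $\sigma$ we have $h<r/4$ and $\Delta\le13\kappa\delta$. Also $|\partial_xp|\le CRa^4/(\kappa^2\delta\sigma)\le M$, if $C_*$ is large in terms of $\kappa$.

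A tube of slope $w$ meets the tubes of slope $w+mr$, $m\ne0$, only at times when $mt$ is within $2h/r$ of an integer. These times form at most $|m|+1$ intervals, of total length at most $8h/r$. The discarded cells of a tube thus have total duration at most
$$\sum_{0<|m|\le2R/r}\Big(\frac{8h}r+4|m|\tau\Big)\le\frac{CR^2\tau}{r^2}\le\frac{CR\delta}{a^3}\le\frac14$$
for small $\sigma$.

(Step 2) Given $(x,v)$ with $|v|\le R$, choose a line $\ell$ of the family, of slope $w$, with $|\ell(0)-x|\le r$ and $|w-v|\le r$. Let $U$ have datum $(x,v)$, coincide with $\gamma_\ell$ on $[\frac14,\frac34]$, and be minimizing on the two remaining intervals.

Consider the broken line which interpolates $U$ at $0,\frac14,\frac34,1$. Its unperturbed action is at most $\frac12v^2+Cr^2$. Hence (5.5) and (5.6), with $T\ge\frac14$, give
$$I(U)\le\tfrac12v^2+C\kappa\sigma-\tfrac14c_0\eta a^2,\qquad \|\dot U-v\|_2^2\ge\tfrac14a^2\|\dot\gamma\|_2^2. \tag{5.7}$$
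For the second inequality we used that $w$ is the mean of $\dot U$ on $[\frac14,\frac34]$.

(Step 3) If $\varepsilon>\delta$, take $\eta=0$. By (5.5), $|A_p-A_0|\le C\kappa\delta$. By (5.7), $I(U)$ exceeds the minimum by at most $C\kappa\sigma\le2C\kappa\varepsilon$. For small $\kappa$ we conclude that $p\in P(M,\delta)$ and that $U$ is an $\varepsilon$-minimizer.

If $\varepsilon\le\delta$, then $\sigma\le2\delta$. By (5.4) and (5.7), every minimizer $u$ satisfies
$$\tfrac\eta2\|\dot u-v\|_2^2\ge\tfrac14c_0\eta a^2-C_2\kappa\delta,$$
with $C_2$ absolute. Take $\eta=8C_2\kappa\delta/(c_0a^2)$, which is at most 1 for small $\sigma$. Then $\|\dot u-v\|_2^2\ge c_0a^2/4$. Finally (5.5) gives $|A_p-A_0|\le C\kappa\delta\le\delta$ for small $\kappa$. □

We can now state the thresholds. Fix $M_n\ge1$ and $\delta_n\in(0,1]$ with $\delta_n\to0$, and call $(p_n)$ *admissible* if $p_n\in P(M_n,\delta_n)$ for all $n$.

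**Corollary 5.4.**

(1) *The problem is wellposed for every datum along every admissible sequence if and only if $M_n\delta_n\to0$.*

(2) *If $M_n\delta_n$ is bounded, every admissible sequence has a subsequence along which the problem is wellposed for almost every datum. If $M_n\delta_n\to\infty$, there is a smooth admissible sequence such that wellposedness fails for every datum along every subsequence.*

(3) *Let $\varepsilon_n\to0$. Then $\omega(p_n,\varepsilon_n,\cdot)\to0$ locally in (outer) measure for every admissible sequence if and only if $M_n\delta_n(\delta_n+\varepsilon_n)\to0$. For minimizers the condition is $M_n\delta_n^2\to0$.*

(4) *If $M_n\delta_n^2\to\infty$, there is a smooth admissible sequence such that, for every datum $(x,v)$ and every choice of minimizers $u_n$,*
$$\liminf_n\|\dot u_n-v\|_2\ge c>0,$$
*where $c$ is an absolute constant.*

**Proof.** Statement (1) follows from Theorems 3.1 and 5.2. Statement (3) follows from Theorem 4.1, and from Theorem 5.3 applied along a subsequence with $R=1$ and a small fixed $a$. At the unused indices we take $p_n=0$.

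For (4), apply Theorem 5.3 with $a=1$, $\varepsilon=0$ and $R_n\to\infty$ slowly enough. The second part of (2) is obtained in the same way, with $\varepsilon_n=(M_n\delta_n)^{-1/2}$.

Suppose now that $M_n\delta_n$ is bounded. For each $j$ and all large $n$, apply Theorem 4.1 with $\varepsilon=1/j-\delta_n$. The resulting functions $\omega^*_{n,j}$ are uniformly bounded, and they are constant on the squares of a lattice which depends only on $j$. By a diagonal argument, along one subsequence they converge pointwise, for every $j$, to functions $g_j$. These satisfy
$$\int_{[-R,R]^2}g_j\,dz\le C'j^{-1/36},$$
with $C'$ independent of $j$. Hence $\inf_jg_j=0$ a.e. If $\varepsilon_n\to0$, then along this subsequence $\limsup_n\omega(p_n,\varepsilon_n,z)\le g_j(z)$ for every $j$ and $z$. This proves the first part of (2). □

**Remark 5.5.** Let $M_n\to\infty$ arbitrarily slowly and take $\delta_n=M_n^{-1/2}$. By Remark 2.3 and Corollary 5.4(2), the conclusion of [3, Theorem 4.1] then fails for every datum along a suitable admissible sequence, although only its uniform Lipschitz bound is violated.

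**Remark 5.6.** The exponent $1/3$ in the bound for $\omega$ in Theorem 3.1 is optimal, by Theorem 5.2. We do not claim this for the exponent $1/36$ in Theorem 4.1; Theorem 5.3 shows that it cannot exceed $1/4$. The proof of Theorem 4.1 uses periodicity in Lemma 4.2(a) and the order of the real line in Lemma 4.2(b),(c). We have not determined the threshold for most boundary data in the nonperiodic or vector valued case.
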